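# Optimal Doubly Robust Inference for the Hazard Ratio under Informative Censoring without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of a marginal hazard ratio assume positivity: the conditional probability of remaining uncensored is bounded away from zero. This fails under a Cox censoring model with a normal covariate, where the inverse of that probability has infinite mean at every positive time. We determine what can be achieved without positivity. Given error bands around arbitrary fits of a bounded failure hazard and of the censoring curve, we find the minimax risk for the log hazard ratio at every sample size, up to constants that do not depend on the censoring mechanism. An augmented inverse probability of censoring weighted (AIPCW) estimator with a time-varying ridge attains it. When the failure fit is slower than root-$n$, root-$n$ estimation is possible if and only if the product rate condition holds and the inverse censoring probability is integrable at some positive time. It is therefore impossible under Cox censoring with a normal linear predictor, even if the censoring model is known. In that case, without a correct failure model, the optimal rate is $(n\log n)^{-1/2}\exp(\sigma\sqrt{\log n}/2)$, where $\sigma^2$ is the variance of the predictor, while survival probabilities cannot be estimated at any polynomial rate. For consistent failure fits we also find the exact asymptotic minimax constant, and attain it by a data-driven estimator with uniformly valid Wald intervals.

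## 1 Introduction

The marginal hazard ratio under the proportional hazards (PH) model (Cox, 1972) is the usual summary of a two-group trial with a survival endpoint. When censoring depends on prognostic covariates, it can be recovered by inverse probability of censoring weighting, with or without augmentation (Robins and Rotnitzky, 1992; Robins and Finkelstein, 2000). Luo and Xu (2022) augmented the counting and at-risk processes jointly. Their AIPCW estimator accepts machine learning fits, which gets around the non-collapsibility of the Cox model. Luo et al. (2023) extended it to marginal structural models.

This theory requires positivity. Luo and Xu (2022) observed that positivity is doubtful in their second simulation scenario, and they trimmed the fitted curves at 0.01. It also fails in their first scenario, where the censoring hazard is $R=\exp(-1+2Z_2)$ and $Z_2$ has normal tails. The inverse probability of remaining uncensored is then $e^{tR}$, whose mean is infinite for every $t>0$. The same happens in any Cox censoring model with a nondegenerate normal linear predictor. It is thus unclear whether doubly robust inference is possible in this very common setting, and at what precision.

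Weak overlap has been studied extensively for average treatment effects. Khan and Tamer (2010) showed that it can rule out the root-$n$ rate. Crump et al. (2009) changed the target population, while Ma and Wang (2020) and Dorn (2025) kept the target and derived inference for trimmed or clipped estimators. Optimality results were obtained by Armstrong and Kolesár (2021), Ma et al. (2021) and Mou et al. (2023). For censored data, Tenkorang et al. (2026) proposed censoring-adjusted weighting for the restricted mean. These results concern linear functionals. A hazard ratio differs because every time interval identifies it, and because overlap deteriorates over time. We know of no earlier optimality theory for it without positivity.

In this paper we give such a theory, with three main results.

1. One explicit equation gives the minimax risk for an arbitrary censoring mechanism, at every sample size (Theorem 2). It yields a necessary and sufficient condition for the root-$n$ rate (Theorem 3).
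2. Under Cox censoring with normal covariates, the hazard ratio can be estimated at a rate $n^{-1/2+o(1)}$ that is strictly slower than root-$n$. For survival probabilities and restricted means, no method improves on the plug-in estimator by any power of $n$ (Theorem 5).
3. Although the root-$n$ rate is lost, Wald intervals remain available (Theorem 4), and there is an exact efficiency bound that a data-driven estimator attains (Theorem 6).

We measure optimality relative to given nuisance fits, as in Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). The matching of bias and variance to a least favorable perturbation follows Donoho and Liu (1991), and the random-cell device in the lower bound goes back to Robins and Ritov (1997). The use of early times has precedents in identification arguments for duration models (Heckman and Honoré, 1989; Ridder and Woutersen, 2003).

Section 1.1 states the model. Section 2 constructs the estimator, and Section 3 gives its general properties. Section 4 treats Cox censoring models, and Section 5 is a discussion. All proofs are in the Appendix.

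### 1.1 Model and assumptions

Let $T$ and $C$ be the failure and censoring times, $A\in\{0,1\}$ the group, and $Z$ the baseline covariates. Write $V=(A,Z)$, with law $Q$. Follow-up ends at time 1. We observe $n\ge2$ independent copies of $(X,\Delta,V)$, where $X=\min(T,C,1)$ and $\Delta=I\{T\le\min(C,1)\}$. Let $Y(t)=I(X\ge t)$ and $N(t)=I(X\le t,\Delta=1)$.

Given $V=v$, the hazard, survival function and density of $T$ are $\lambda(t|v)$, $S(t|v)$ and $f(t|v)$, and $G(t|v)=P(C\ge t\mid V=v)$. A subscript $j$ denotes conditioning on $A=j$ only, as in $\lambda_j,S_j,f_j,E_j,P_j$. Let $\pi_j=P(A=j)$, and fix a constant $H\ge2$.

**Assumption 1.** $C\perp T\mid V$, $\pi_j\ge1/H$, $1/H\le\lambda_j\le H$, and
$$\lambda_1(t)=e^\beta\lambda_0(t),\qquad 0\le t\le1.\tag{1}$$

The working models are fitted on separate data and treated as fixed. Their accuracy is described by two bands,
$$|\lambda(t|v)-\hat\lambda(t|v)|\le a(v),\qquad G^-(t|v)\le G(t|v)\le G^+(t|v).\tag{2}$$

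**Assumption 2.** We have $a\ge n^{-1/2}$ and $1/H\le\hat\lambda-a\le\hat\lambda+a\le H$. Also $G^-=\rho G^+$, where $G^+$ and $\rho$ are conditional survival functions.

The last condition says that the relative width of the censoring band does not shrink over time. The curves $G^\pm$ may jump and may vanish. The fit $\hat\lambda$ need not be compatible with (1).

Let $\mathcal P$ be the set of laws with $V\sim Q$ that satisfy Assumption 1 and (2). The minimax risk is
$$\mathcal R_n=\inf_{\tilde\beta}\sup_{P\in\mathcal P}\{E_P(\tilde\beta-\beta)^2\}^{1/2}.$$

We call the bands *uniform* if $a\equiv a_n$ and, for $t>0$, $G^+=\min(\hat G+b_n,1)$ and $G^-=\max(\hat G-b_n,0)$. Here $\hat G$ is a fitted survival function and $0\le b_n\le1$. The ratio $G^-/G^+$ is then nonincreasing, as required. A possibly wrong failure model corresponds to $a_n\asymp1$, and a known censoring model to $b_n=0$.

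Unlike Luo and Xu (2022), we measure the failure error on the hazard scale. This controls the cross-integral remainder discussed by Ying (2023).

## 2 Doubly robust estimation

### 2.1 Full data estimator

Let $k$ be a bounded probability density on $[0,1]$, and put $\theta_j=\int k(t)\lambda_j(t)\,dt$. Under (1), $\beta=\log(\theta_1/\theta_0)$ for every $k$. Without censoring one may estimate $\theta_j$ by integrating $k$ against the Nelson–Aalen estimator (Andersen, 1983). We will choose $k$ to favor the times at which overlap is good.

### 2.2 AIPCW processes with general weights

Let $\hat S(t|v)=\exp\{-\int_0^t\hat\lambda(u|v)du\}$ and $d\hat M=dN-Y\hat\lambda\,dt$. For a bounded weight $W(t|v)\ge0$, define
$$\mathcal Y(t)=\hat S(t|V)\Big\{1-\int_0^t\frac{W(u|V)}{\hat S(u|V)}\,d\hat M(u)\Big\},\qquad \mathcal N(t)=1-\mathcal Y(t).$$
When $W=1/\hat G$ and $\hat G$ is continuous and positive, these are the augmented at-risk and counting processes of Luo and Xu (2022), written in the form used by Westling et al. (2024).

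For any process $\xi$, write $\bar\xi_j=n^{-1}\sum_{i:A_i=j}\xi_i$. Set
$$\hat y_j(t)=\max\{\bar{\mathcal Y}_j(t-),\,e^{-H}/H\},\qquad \tilde\theta_j=\int_0^1\frac{k(t)}{\hat y_j(t)}\,d\bar{\mathcal N}_j(t),\qquad \hat\beta=\log(\hat\theta_1/\hat\theta_0),\tag{3}$$
where $\hat\theta_j$ is $\tilde\theta_j$ truncated to $[1/(2H),2H]$.

The following bound permits unbounded conditional hazards. Under Assumption 2 one takes $L\equiv1$.

**Theorem 1.** Suppose that Assumption 1 holds and that $0\le\lambda,\hat\lambda\le HL(V)$, where $L\ge1$ and $EL^4\le H$. Let
$$D(t)=\sup_{u\le t}E\{L\,|\lambda-\hat\lambda|\,|1-GW|\}(u),\qquad \Sigma(t)=\sup_{u\le t}E\{L^4GW^2\}(u).$$
Then, for a constant $K$ depending only on $H$,
$$\{E(\hat\beta-\beta)^2\}^{1/2}\le K\Big\{n^{-1/2}+\int kD\,dt+\Big(\frac1n\int k^2\Sigma\,dt\Big)^{1/2}\Big\}.$$

The term $D$ expresses double robustness, since it vanishes if either $\hat\lambda=\lambda$ or $GW=1$.

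### 2.3 Ridge AIPCW estimator

For a ridge parameter $\gamma>0$, let
$$w_\gamma(t,v)=\frac{a(v)}{a(v)G^+(t|v)+\gamma},\qquad h_\gamma=a\,(1-G^-w_\gamma),\qquad B_t(\gamma)=E\,h_\gamma(t,V).$$
Thus $B_t(\gamma)$ bounds the bias incurred at time $t$ by the weight $w_\gamma$. With $\sup\emptyset=0$, define
$$\gamma_\epsilon(t)=\sup\{\gamma>0:B_t(\gamma)\le\epsilon\},\qquad \Gamma(\epsilon)=\int_0^1\gamma_\epsilon(t)\,dt.$$
The ridge $\gamma_\epsilon(t)$, together with $k\propto\gamma_\epsilon$, gives a bias term of order $\epsilon$ and a variance term of order $\epsilon/\{n\Gamma(\epsilon)\}$. Squared bias and variance balance at
$$\epsilon_n=\inf\{\epsilon>0:\ n\,\epsilon\,\Gamma(\epsilon)\ge1\}.\tag{4}$$
Algorithm 1 makes this choice without knowing $Q$.

> **Algorithm 1** (ridge AIPCW estimation of $\beta$).
>
> *Input:* the sample, the bands, and the grid $\mathcal G=\{H2^{-l}:0\le l\le\lceil\log_2(2H^2n)\rceil\}$.
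>
> 1. Let $\hat B_t(\gamma)$ be the average of $h_\gamma(t,V_i)$ over the first $\lfloor n/2\rfloor$ subjects.
> 2. Let $\hat\gamma_\epsilon(t)$ be the largest $\gamma\in\mathcal G$ with $\hat B_t(\gamma)\le\epsilon$, or 0 if there is none.
> 3. Let $\hat\epsilon$ be the first $\epsilon$ among $n^{-1/2},2n^{-1/2},4n^{-1/2},\dots$ with $n\epsilon\int\hat\gamma_\epsilon\ge1$. Put $\hat\gamma=\hat\gamma_{\hat\epsilon}$.
>
> *Output:* the estimator (3) on the remaining subjects, with $k=\hat\gamma/\int\hat\gamma$ and $W(t|v)=w_{\hat\gamma(t)}(t,v)$. Set $W=0$ where $\hat\gamma=0$.

## 3 Minimax and asymptotic properties

The lower bound requires a member of the model well inside the failure band, and a continuous covariate.

**Assumption 3.** There is a conditional hazard $\lambda^o$ with $|\lambda^o-\hat\lambda|\le a/2$ whose marginal hazards satisfy (1). The law $Q$ is nonatomic.

**Theorem 2.** Under Assumptions 1–3 there are constants $c,K>0$, depending only on $H$, such that for every $n$,
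$$c\,\epsilon_n\le\mathcal R_n\le K\epsilon_n.$$
Algorithm 1 attains the upper bound. Moreover, every interval with coverage at least 95% over $\mathcal P$ has expected length at least $c\epsilon_n$ at some $P\in\mathcal P$.

The theorem holds separately for each covariate law and each pair of bands. In particular, taking $G^-=G^+$ gives the optimal precision under each individual censoring mechanism.

For asymptotic statements we fix the mechanism and let the bands vary with $n$.

**Assumption 4.** The law $Q$, the constant $H$ and a censoring survival function $G^*$ do not depend on $n$. The bands are uniform, $G^-\le G^*\le G^+$, and $\sqrt n\,a_n\to\infty$.

**Theorem 3.** Under Assumptions 1–4:

(a) If $E\{1/G^*(t|V)\}<\infty$ for some $t>0$, then $\mathcal R_n\asymp n^{-1/2}+a_nb_n$.

(b) Otherwise $\sqrt n\,\mathcal R_n\to\infty$, even if $b_n=0$.

So positivity can be replaced by integrability at a single, arbitrarily early time, and by nothing weaker.

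We next give Wald intervals, using a shrinking window $[0,t_n]$. The law of the data may change with $n$ in the next theorem, so its conclusion is uniform over classes on which its conditions hold uniformly.

**Theorem 4.** Suppose that the conditions of Theorem 1 hold with a fixed $H$, and that $|\lambda-\hat\lambda|\le a_nL$ and $|G-\hat G|\le b_nL$. In (3), take $W=1/(\hat G+g_nL)$ with $0<g_n\le1$, and $k=1/t_n$ on $[0,t_n]$. Assume:

(a) $t_n\to0$, $nt_n\to\infty$ and $P(C<t_n)\to0$;

(b) $b_n\le g_n$ and $a_ng_n\sqrt{nt_n}\to0$;

(c) the variables $L^4W(t_n|V)$ are uniformly integrable.

Then $\hat\beta-\beta=O_p\{(nt_n)^{-1/2}\}$ and $(\hat\beta-\beta)/\hat s\to N(0,1)$ in distribution. Here, with $n_j$ the size of group $j$,
$$\hat s^2=\sum_{j=0}^1\frac{1}{(n_jt_n\hat\theta_j)^2}\sum_{i:A_i=j}\int_0^{t_n}W(t|V_i)^2\,dN_i(t).$$

Condition (b) allows either $a_n$ or $b_n$ to stay bounded away from zero. The same standard error applies whichever working model is accurate.

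## 4 Cox censoring models

Consider $G^*(t|v)=\exp\{-tR(v)\}$. A change of time scale brings to this form any Cox model whose baseline censoring hazard is bounded away from zero and infinity. Let $r(u)$ be the upper $u$-quantile of $R=R(V)$, and put
$$\tau(u)=\frac{\log(1/u)}{r(u)}.$$

**Assumption 5.** $G^*(t|v)=\exp\{-tR(v)\}$, and $R$ has a continuous distribution. For small $u$, the function $\tau(u)$ is continuous and decreases to 0 as $u\downarrow0$.

For large $n$ there is then a unique small solution $u_n$ of
$$na_n^2u_n^2\,\tau(u_n)=1,\tag{5}$$
and $u_n\to0$. We put $t_n^*=\tau(u_n)$. This is the length of follow-up that is informative about $\beta$.

**Theorem 5.** Under Assumptions 1–5:

(a) $\mathcal R_n\asymp(nt_n^*)^{-1/2}+a_nb_n$.

(b) Fix $t_0\in(0,1]$. The minimax risks over $\mathcal P$ for $S_j(t_0)$ and for $\int_0^{t_0}S_j(t)dt$ are at least
$$c\,a_n\min_{l=0,1}P_l\{R\ge2t_0^{-1}\log n\},$$
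where $c>0$ depends only on $H$ and $t_0$. This holds even if $\beta$ is known.

By the *normal case* we mean that $\log R=\mu+\sigma Z_0$, where $\sigma>0$, $\mu$ is a bounded random variable, and $Z_0$ is standard normal and independent of $(A,\mu)$. The censoring mechanism in the first scenario of Luo and Xu (2022) has this form, with $\sigma=0.6$. Appendix F shows that Assumption 5 holds and that, with $\ell_n=\log(na_n^2)$,
$$\mathcal R_n\asymp\frac{\exp(\sigma\sqrt{\ell_n}/2)}{\sqrt{n\ell_n}}+a_nb_n.\tag{6}$$
The bound in (b) is then $a_nn^{-o(1)}$, whereas the plug-in estimator already has error $O(a_n)$. Table 1 compares the two estimands.

**Table 1.** Rates with a possibly wrong failure model ($a_n\asymp1$) and $b_n=O(n^{-1/2})$. The law of $R$ is the same in both groups.

| Law of $\log R$ | Minimax rate for $\beta$ | Lower bound for $S_j(t_0)$ |
|---|---|---|
| Normal, variance $\sigma^2$ | $(n\log n)^{-1/2}e^{\sigma\sqrt{\log n}/2}$ | $\exp[-\{1+o(1)\}(\log\log n)^2/(2\sigma^2)]$ |
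| Exponential, mean $\alpha$ | $(n\log n)^{-1/(2+\alpha)}$ | $(\log n)^{-1/\alpha}$ |

Suppose now that $r$ is slowly varying, meaning that $r(cu)/r(u)\to1$ as $u\to0$ for each $c>0$. This includes the normal case. The risk can then be found exactly. It is attained by ending the analysis when the average weight starts to exceed one.

> **Algorithm 2** (data-driven window).
>
> *Input:* the sample, the fits $\hat\lambda$ and $\hat G$, the width $a_n$, and a tolerance $\eta_n$. Put $g(t)=\eta_n/(a_n\sqrt{nt})$.
>
> 1. Let $\hat m(t)$ be the average of $1/\{\hat G(t|V_i)+g(t)\}$ over the first $\lceil n^{3/4}\rceil$ subjects.
> 2. Let $\hat t$ be the largest $t\le\eta_n^2$ with $\hat m(t)\le1+\eta_n$.
>
> *Output:* $\hat\beta$ and $\hat s$ of Theorem 4 on the remaining subjects, with $L\equiv1$, $t_n=\hat t$ and $g_n=g(\hat t)$.

We require
$$\eta_n\to0,\qquad \eta_n\ge1/\log n,\qquad t_n^*=o(\eta_n^2),\qquad \tau(\eta_n^3u_n)\sim t_n^*.\tag{7}$$
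By slow variation, (7) holds if $\eta_n\to0$ slowly enough. In the normal case $\eta_n=1/\ell_n$ works for all $\mu$ and $\sigma$.

**Theorem 6.** Suppose that Assumptions 1–5 hold, $r$ is slowly varying, $a_n\to0$ and $a_nb_n\le n^{-1/2}$. Suppose also that $\lambda^o$ does not depend on $n$ and has marginal hazards continuous at 0. Then
$$\mathcal R_n^2\sim\frac{\nu}{nt_n^*},\qquad \nu=\frac1{\pi_0\lambda_0^o(0)}+\frac1{\pi_1\lambda_1^o(0)}.$$
Under (7), the maximum mean squared error of Algorithm 2 over $\mathcal P$ is asymptotic to this bound. Its Wald intervals have asymptotically nominal coverage, uniformly over $\mathcal P$.

For example, if $\log R\sim N(\mu,\sigma^2)$ with $\mu$ constant, the efficiency bound is
$$\mathcal R_n^2\sim\frac{2\nu}{n\ell_n}\exp\Big(\mu-\frac{\sigma^2}2+\sigma\sqrt{\ell_n}\Big).\tag{8}$$

Bounded conditional failure hazards are not needed for inference at the rate $(nt_n^*)^{-1/2}$ in the normal case. Suppose that $G=G^*$ and $(EL^p)^{1/p}\le e^{Kp}$ for all $p\ge1$. If $a_n$ is bounded, $\sqrt n\,a_n\to\infty$ and $a_nb_n=O(n^{-1/2})$, then conditions (a)–(c) of Theorem 4 can be met with $t_n\asymp t_n^*$ (Appendix F). This allows failure hazards that grow exponentially in normal covariates.

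## 5 Discussion

Under Cox censoring with unbounded covariates, rate double robustness survives: the nuisance errors enter Theorem 5 through the usual product $a_nb_n$. What changes is the sampling error, which now also depends on the accuracy of the failure fit. The loss in (6) grows slowly. For $\sigma=0.6$ and $n=1000$, the factor $e^{\sigma\sqrt{\log n}/2}/\sqrt{\log n}$ is still below one. This is consistent with the good performance that Luo and Xu (2022) report in their first scenario.

The advantage of the hazard ratio over survival probabilities comes from the PH assumption, which carries early information forward in time. If (1) fails, our estimators target $\log(\int k\lambda_1/\int k\lambda_0)$, which is an early treatment effect.

Our lower bounds apply when nothing is known beyond model (1) and the bands. Further structure, such as a correct parametric failure model, may allow extrapolation to heavily censored subjects and hence faster rates. The algorithms take the band widths as inputs, and we have not studied adaptation to unknown widths or finite-sample behavior by simulation. The exact constant for polynomial tails of $R$ remains open.

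# Appendix

## A Notation and standard results

All functions are jointly measurable. Survival functions are nonincreasing, left-continuous, take values in $[0,1]$, and equal 1 at time 0. We omit arguments where no confusion arises. The notation $x\lesssim y$ means $x\le Ky$ with $K$ depending only on $H$, and $\|\cdot\|$ is the $L^2$ norm. A superscript $o$ refers to $\lambda^o$.

With $\omega=\gamma/(aG^++\gamma)$, we have
$$h_\gamma=a\omega+a(1-\omega)(1-\rho),\qquad \gamma w_\gamma=a\omega,\qquad \tfrac12\min(a,\gamma)\le a\omega\le h_\gamma\le a.\tag{9}$$
The function $h_\gamma(t,v)$ is nondecreasing in $t$. It is continuous and nondecreasing in $\gamma$, with limit $a$ as $\gamma\to\infty$. Hence $\gamma_\epsilon$ is nonincreasing in $t$, and it is infinite at some $t$ only if it is infinite at all $t$.

If $\epsilon<n^{-1/2}/2$, then (9) gives $\gamma_\epsilon\le2\epsilon$, and so $n\epsilon\Gamma(\epsilon)<1$. If $\epsilon\ge Ea$, then $\Gamma(\epsilon)=\infty$. Therefore
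$$n^{-1/2}/2\le\epsilon_n\le Ea\le H/2.\tag{10}$$

We use three standard results.

*Counting processes* (Fleming and Harrington, 1991). The process $M=N-\int Y\lambda\,dt$ is a martingale with predictable variation $\int Y\lambda\,dt$. For fixed $Q$ and $G$, the log likelihood is $\int\log\lambda\,dN-\int Y\lambda\,dt$, up to a term free of $\lambda$.

*Chernoff bounds.* Let $\bar x$ be the average of $m$ i.i.d. variables in $[0,B]$, and let $0<\delta\le1$. If $E\bar x\le x_0$, then $P\{\bar x>(1+\delta)x_0\}\le\exp\{-\delta^2mx_0/(3B)\}$. If $E\bar x\ge x_0$, the same bound holds for $P\{\bar x\le(1-\delta)x_0\}$.

*The van Trees inequality* (Gill and Levit, 1995). In a smooth family indexed by $\delta\in[-d,d]$, with Fisher information at most $\mathcal I$ per observation, every estimator of $\delta$ has maximum mean squared error at least $(n\mathcal I+10/d^2)^{-1}$.

## B Proof of double robustness

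**Proof of Theorem 1.** Differentiating $\mathcal Y$ gives
$$d\mathcal N=W\,dM+\xi\,dt,\qquad \xi=\hat\lambda\mathcal Y+WY(\lambda-\hat\lambda).$$
We have $E(d\hat M|V)=GS(\lambda-\hat\lambda)dt$ and $(S/\hat S)'=-(S/\hat S)(\lambda-\hat\lambda)$. It follows that
$$E\{\mathcal Y(t)|V\}-S(t)=\int_0^t\frac{\hat S(t)}{\hat S(u)}\{S(1-GW)(\lambda-\hat\lambda)\}(u)\,du,$$
$$E(\xi|V)-S\lambda=\hat\lambda\{E(\mathcal Y|V)-S\}-S(1-GW)(\lambda-\hat\lambda).$$
Both right sides have expected absolute value $\lesssim D(t)$.

Next, $|\mathcal Y(t)|\le1+\int_0^tW\,dN+HL\int_0^tWY\,du$. Since $N$ has at most one jump,
$$E\{\mathcal Y(t)^2|V\}\lesssim1+L^2\int_0^tGW^2du.$$
Hence $E\mathcal Y(t)^2+E\xi(t)^2\lesssim1+\Sigma(t)$.

Put $y_j=\pi_jS_j\ge e^{-H}/H$. Then $E\{I(A=j)S\}=y_j$ and $E\{I(A=j)S\lambda\}=y_j\lambda_j$. The truncation in $\hat y_j$ can only reduce its distance from $y_j$, so
$$\|\hat y_j(t)-y_j(t)\|+\|\bar\xi_j(t)-y_j(t)\lambda_j(t)\|\lesssim D(t)+[\{1+\Sigma(t)\}/n]^{1/2}.\tag{11}$$

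Now write
$$\tilde\theta_j-\theta_j=\frac1n\sum_{i:A_i=j}\int\frac{kW_i}{\hat y_j}\,dM_i+\int k\,\frac{(\bar\xi_j-y_j\lambda_j)-\lambda_j(\hat y_j-y_j)}{\hat y_j}\,dt.\tag{12}$$
The process $1/\hat y_j$ is bounded and predictable, so the first term has second moment $\lesssim n^{-1}\int k^2\Sigma$. By (11) and Minkowski's inequality, the second term has norm
$$\lesssim\int kD+n^{-1/2}+n^{-1/2}\int k\Sigma^{1/2}.$$
Finally, $\int k\Sigma^{1/2}\le(\int k^2\Sigma)^{1/2}$ and $|\hat\beta-\beta|\lesssim\sum_j|\tilde\theta_j-\theta_j|$. ∎

## C Proof of the minimax theorem

**Proof of Theorem 2, upper bound.** Put $\bar\epsilon=2\epsilon_n$. Then $n\bar\epsilon\Gamma(\bar\epsilon)\ge1$, and $n^{-1/2}\le\bar\epsilon\le H$ by (10). Let $\mathcal E$ be the event that, for all $\gamma\in\mathcal G$ and all $t$,
$$B_t(\gamma)\le2\bar\epsilon\ \Rightarrow\ \hat B_t(\gamma)\le4\bar\epsilon,\qquad B_t(\gamma)>16\bar\epsilon\ \Rightarrow\ \hat B_t(\gamma)>8\bar\epsilon.$$

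Fix $\gamma$. By monotonicity in $t$, the supremum of $h_\gamma(t,V)$ over the times in the first premise has mean at most $2\bar\epsilon$. Its infimum over the times in the second premise has mean at least $16\bar\epsilon$. An empty set of times needs no argument. Applying the Chernoff bounds to these two variables gives
$$P(\mathcal E^c)\le2|\mathcal G|e^{-c\sqrt n}\lesssim1/n.$$

We claim that $\int\hat\gamma_{4\bar\epsilon}\ge1/(4n\bar\epsilon)$ on $\mathcal E$. There are two cases.

- If $\gamma_{\bar\epsilon}(t)>H$ for some $t$, then $Ea\le2\bar\epsilon$ by (9). Thus $B_t(\gamma)\le2\bar\epsilon$ always, and $\hat\gamma_{4\bar\epsilon}\equiv H$.
- Otherwise, round $\gamma_{\bar\epsilon}$ down to the grid. Since $\min\mathcal G\le1/(2n\bar\epsilon)$, we get $\hat\gamma_{4\bar\epsilon}\ge\{\gamma_{\bar\epsilon}-1/(2n\bar\epsilon)\}/2$. Integration gives the claim.

Consequently, on $\mathcal E$ we have $\hat\epsilon\le8\bar\epsilon$ and $\int\hat\gamma\ge1/(8n\bar\epsilon)$. Also $B_t\{\hat\gamma(t)\}\le16\bar\epsilon$ wherever $\hat\gamma(t)>0$.

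Condition on the first half of the sample. Where $\hat\gamma>0$, (2) and (9) give
$$|\lambda-\hat\lambda|\,|1-GW|\le h_{\hat\gamma},\qquad GW^2\le W\le h_{\hat\gamma}/\hat\gamma.$$
Since $\hat\gamma$ is nonincreasing, $D\le16\bar\epsilon$ and $\Sigma\le16\bar\epsilon/\hat\gamma$ wherever $k>0$. Thus
$$\frac1n\int k^2\Sigma\le\frac{16\bar\epsilon}{n\int\hat\gamma}\le128\bar\epsilon^2.$$
Theorem 1 bounds the conditional mean squared error on $\mathcal E$ by a multiple of $\epsilon_n^2$. Since $\hat\beta$ is bounded, $\mathcal E^c$ contributes $\lesssim1/n\lesssim\epsilon_n^2$. ∎

The lower bound rests on the next lemma. It hides a change in the marginal distributions in two ways, corresponding to the two terms of $h_\gamma$ in (9). One part is placed on subjects who are rarely observed. The other is masked exactly by a change of the censoring curve within its band.

**Lemma 1.** Under Assumptions 1–3 there is $\kappa>0$, depending only on $H$, with the following property. Let $\gamma:[0,1]\to(0,\infty)$. Suppose that the marginal densities $f_j^o+\phi_j$, $j=0,1$, satisfy (1) for some $\beta$, and that
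$$|\phi_j(t)|\le\kappa E_jh_{\gamma(t)}(t,V),\qquad n\int_0^1\gamma\,(|\phi_0|+|\phi_1|)\,dt\le1.$$
Then there are $P^o\in\mathcal P$ with marginal densities $f_j^o$, and finitely many laws in $\mathcal P$ with marginal densities $f_j^o+\phi_j$, such that a mixture of the $n$-sample observed laws of the latter is within total variation distance $1/4$ of the $n$-sample observed law of $P^o$.

**Proof.** Throughout, $\kappa$ is taken sufficiently small, and $h$ and $\omega$ are evaluated at $\gamma(t)$.

*Step 1: two perturbed densities.* In group $j$, let $\psi(t,v)=\phi_j(t)/E_jh(t,V)$, so that $|\psi|\le\kappa$. Define
$$\bar f=f^o+\psi a\omega,\qquad \tilde f=f^o+\psi h=\bar f+\psi a(1-\omega)(1-\rho).$$
Then $E_j\tilde f=f_j^o+\phi_j$. Both densities are positive and bounded, and their survival functions $\bar S,\tilde S$ are at least $e^{-H}/2$.

For two such densities, the difference of the hazards at $t$ is bounded by a constant times the difference of the densities at $t$ plus its integral up to $t$. Since $1-\rho$ is nondecreasing, the hazards $\bar\lambda,\tilde\lambda$ satisfy
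$$|\bar\lambda-\lambda^o|(t)\lesssim|\psi a\omega|(t)+\int_0^t|\psi a\omega|,\qquad \tilde\lambda-\bar\lambda=\zeta(1-\rho),\quad|\zeta|\lesssim\kappa a,\tag{13}$$
for some function $\zeta(t,v)$. We may assume $|\zeta|\le1/4$.

*Step 2: an exact mixture identity.* For each $v$, solve the linear equation
$$q'=-\zeta p,\qquad p=1-q(1-\rho),\qquad q(0)=1/2.$$
While $q\in[0,1]$ we have $|q'|\le|\zeta|$, so $q$ stays in $[1/4,3/4]$. Set
$$S_-=2q\tilde S,\qquad S_+=2(1-q)\tilde S.$$
Their hazards, $\tilde\lambda-q'/q$ and $\tilde\lambda+q'/(1-q)$, differ from $\lambda^o$ by $\lesssim\kappa a$. So $S_\pm$ are survival functions, and their densities satisfy $(f_++f_-)/2=\tilde f$.

Mix the observed laws generated by $(S_+,G^+)$ and $(S_-,G^-)$ with equal weights. Given $v$, the at-risk probability and the subdensity of observed failures are
$$\tfrac12(S_+G^++S_-G^-)=G^+p\tilde S,$$
$$\tfrac12(f_+G^++f_-G^-)=G^+\{p\tilde f+q'(1-\rho)\tilde S\}=G^+p\tilde S\,\bar\lambda.$$
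These two functions determine the law of $(X,\Delta)$. They equal $\bar S\bar G$ and $\bar f\bar G$, where $\bar G=G^+p\tilde S/\bar S$.

We check that $\bar G$ lies in the band. By (13), $\tilde S/\bar S=\exp\{-\int_0^t\zeta(1-\rho)\}$. The product rule and the equation for $q$ give
$$d(p\tilde S/\bar S)=(q\tilde S/\bar S)\,d\rho,\qquad 0\le q\tilde S/\bar S\le\tfrac34e^{1/4}<1.$$
Thus $p\tilde S/\bar S$ is nonincreasing and lies between $\rho$ and 1. So $\bar G$ is a survival function between $G^-$ and $G^+$. The mixture is exactly the observed law $\bar P$ generated by $(\bar\lambda,\bar G)$.

*Step 3: distance from the null law.* Let $P^o\in\mathcal P$ be generated by $(\lambda^o,\bar G)$. The Kullback–Leibler divergence between the observed laws is
$$\mathrm{KL}(\bar P,P^o)=E\int\bar G\bar S\Big(\bar\lambda\log\frac{\bar\lambda}{\lambda^o}-\bar\lambda+\lambda^o\Big)\lesssim E\int G^+(\bar\lambda-\lambda^o)^2\lesssim E\int G^+(\psi a\omega)^2.$$
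The last step uses (13), the Cauchy–Schwarz inequality and the monotonicity of $G^+$.

Since $G^+a\omega\le\gamma$ and $a\omega\le h$, the right side is $\lesssim\kappa\int\gamma(|\phi_0|+|\phi_1|)\le\kappa/n$. By Pinsker's inequality, the $n$-sample laws of $\bar P$ and $P^o$ are within $1/8$ in total variation.

*Step 4: realizing the mixture inside $\mathcal P$.* Partition the range of $V$ into $m$ cells of probability $1/m$. Give the cells independent fair signs, and let $s(v)$ be the sign of the cell containing $v$. Let $P_s$ have failure density $f_{s(v)}$ and censoring curve $G^{s(v)}$.

When $V_1,\dots,V_n$ fall in distinct cells, their signs are independent. Hence the average over $s$ of the $n$-sample laws of $P_s$ is within $n^2/m$ of the $n$-sample law of $\bar P$.

It remains to restore (1) exactly. The marginal densities of $P_s$ are $f_j^o+\phi_j+d_j$, where
$$d_j(t)=\tfrac12E_j\{s(V)(f_+-f_-)(t|V)\}.$$
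Averaged over $s$, $d_j(t)^2\lesssim1/m$. For $\eta>0$, let $\mathcal T_s=\{t:\max_j|d_j(t)|>\eta\}$. Call $s$ good if $\mathcal T_s$ has Lebesgue measure at most $\eta$. By Markov's inequality, $s$ fails to be good with probability $\lesssim1/(m\eta^3)$.

For good $s$, replace the conditional density in group $j$ by $f_{s(v)}-d_j$ off $\mathcal T_s$, and by $\tilde f$ on $\mathcal T_s$. The marginal densities are now exactly $f_j^o+\phi_j$. For each $v$, the density has changed by $\lesssim\eta$ in $L^1[0,1]$. The new hazard differs from $\lambda^o$ by $\lesssim\kappa a+\eta$. Since $a\ge n^{-1/2}$, the difference is at most $a/2$ for small $\eta$, so the new law belongs to $\mathcal P$.

The uniform mixture of the new $n$-sample laws is within $\lesssim n\eta+n^2/m+1/(m\eta^3)$ of the $n$-sample law of $\bar P$. Taking $\eta$ small and then $m$ large makes this distance at most $1/8$. ∎

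Suppose that a functional of the marginal distributions differs by $\delta$ between the two hypotheses of Lemma 1. Then every estimator has error at least $\delta/2$, with probability at least $3/8$, at some $P\in\mathcal P$. Likewise, an interval with 95% coverage over $\mathcal P$ contains both values with $P^o$-probability at least $0.65$.

**Proof of Theorem 2, lower bound.** Let $\epsilon=\epsilon_n/2$ and $\gamma=\gamma_\epsilon+1/(n\epsilon)$. Then $\int\gamma\le2/(n\epsilon)$, and $B_t\{\gamma(t)\}>\epsilon$ for every $t$. So we can choose measurably a group $j(t)$ with $E_{j(t)}h_{\gamma(t)}(t,V)>\epsilon$.

We change the hazard ratio while altering, at each time $t$, only the density of group $j(t)$. Let $\vartheta=\exp(\beta^o+\delta)$ and solve
$$x(0)=1,\qquad x'(t)=\begin{cases}-f_0^o(t),&j(t)=1,\\ -f_1^o(t)\,x(t)^{1-\vartheta}/\vartheta,&j(t)=0.\end{cases}$$
For $x\in[e^{-H}/2,2]$ and $0\le\delta\le1$, the right side is bounded and Lipschitz in $(x,\delta)$, with constants depending only on $H$. At $\delta=0$ the solution is $S_0^o$. By Gronwall's inequality, for small $\delta$ the solution exists on $[0,1]$ and satisfies $|x-S_0^o|+|x'+f_0^o|\lesssim\delta$.

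The survival functions $x$ and $x^\vartheta$ satisfy (1) with log hazard ratio $\beta^o+\delta$. Put
$$\phi_0=-x'-f_0^o,\qquad \phi_1=-(x^\vartheta)'-f_1^o.$$
Then $\phi_j(t)=0$ unless $j=j(t)$, and $|\phi_j|\lesssim\delta$. Choose $\delta=c\epsilon$, with $c$ so small that $|\phi_j|\le\min(\kappa,1/2)\epsilon$. Both conditions of Lemma 1 hold, which proves the bounds for estimators and for intervals. ∎

## D Proof of the root-$n$ criterion

Under Assumption 4, let $F_t(g)=E[g/\{g+G^*(t|V)\}]$. For $0<u\le1/2$, put
$$g_u(t)=\sup\{g>0:F_t(g)\le u\},\qquad J(u)=\frac1u\int_0^1g_u(t)\,dt.$$
Since $F_t(g)\ge g/(1+g)$, we have $g_u\le2u$.

**Lemma 2.** For $t>0$ and $g>0$,
$$a_nF_t(g+b_n)\le B_t(a_ng)\le4a_nF_t(g+b_n).$$
Consequently $\epsilon_n\ge a_nb_n/2$, and $\Gamma(\epsilon)\le\epsilon J(\epsilon/a_n)$ for $\epsilon\le a_n/2$.

**Proof.** We have $h_{a_ng}/a_n=x/(x+G^-)$, where $x=g+G^+-G^-$ lies in $[g+b_n,g+2b_n]$. Since $G^-\le G^*\le G^-+2b_n$,
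$$\frac{g+b_n}{g+b_n+G^*}\le\frac{x}{x+G^-}\le\frac{x+2b_n}{x+2b_n+G^-}\le\frac{4(g+b_n)}{g+b_n+G^*}.$$
Take expectations. The lower bound gives $B_t\ge a_nb_n/2$ and $\gamma_\epsilon\le a_ng_{\epsilon/a_n}$. ∎

**Proof of Theorem 3.** (a) Let $m=E\{1/G^*(t_0|V)\}<\infty$. For $0<t\le t_0$, Lemma 2 gives $B_t(n^{-1/2})\le4m(n^{-1/2}+a_nb_n)$. Take
$$\epsilon=\max(4m,1/t_0)(n^{-1/2}+a_nb_n).$$
Then $\Gamma(\epsilon)\ge t_0n^{-1/2}$, so $\epsilon_n\le\epsilon$. The matching lower bound follows from (10) and Lemma 2.

(b) For every $t>0$, monotone convergence gives $F_t(g)/g\to\infty$ as $g\downarrow0$. Hence $g_u(t)/u\to0$ as $u\downarrow0$, and $J(u)\to0$ by dominated convergence. For any fixed $K$ and $\epsilon=Kn^{-1/2}$,
$$n\epsilon\Gamma(\epsilon)\le K^2J\{K/(\sqrt n\,a_n)\}\to0.$$
Thus $\sqrt n\,\epsilon_n\to\infty$.

Theorem 2 transfers both conclusions to $\mathcal R_n$. ∎

## E Proof of asymptotic normality

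**Proof of Theorem 4.** The weight $W$ is nondecreasing in $t$, and $0\le1-GW\le2g_nLW$. By (c), $\Sigma(t_n)=O(1)$ and $D(t_n)=O(a_ng_n)$. By (11), (a) and (b), the second term of (12) therefore has norm $o\{(nt_n)^{-1/2}\}$. Also $\sup_{t\le t_n}\|\hat y_j(t)-\pi_j\|\to0$.

Put $\Omega=LW(t_n|V)$, which is uniformly integrable. For every $K$ and $t\le t_n$, splitting on the event $\Omega_i\le K$ gives
$$E\{(\hat y_j^{-1}-\pi_j^{-1})^2W_i^2Y_i\lambda(t|V_i)\}\lesssim K^2\|\hat y_j-\pi_j\|^2+E(\Omega;\Omega>K).$$
Letting $n\to\infty$ and then $K\to\infty$, we may replace $\hat y_j$ by $\pi_j$ in the first term of (12). Thus, up to a term tending to zero in $L^2$,
$$\sqrt{nt_n}(\tilde\theta_j-\theta_j)=\frac1{\pi_j\sqrt{nt_n}}\sum_{i=1}^nI(A_i=j)\int_0^{t_n}W_i\,dM_i.\tag{14}$$

The two sums in (14) are uncorrelated, with variances
$$\sigma_j^2=\frac1{\pi_jt_n}\int_0^{t_n}E_j(\lambda SGW^2)\,dt=O(1).$$
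These variances are bounded away from zero. Indeed, $W\ge1/(2K)$ on $\{L\le K\}$, and
$$E_j(\lambda SG;L\le K)\ge f_j-HE_j(L;L>K)-HKP_j(C<t_n).$$
For a large fixed $K$, the right side is eventually at least $e^{-H}/(2H)$.

Take $K_n\to\infty$ with $K_n^2=o(nt_n)$. Dropping the subjects with $\Omega_i>K_n$ changes (14) by $o(1)$ in $L^2$. The remaining normalized summands are independent, centered and uniformly $o(1)$. The Lindeberg theorem therefore applies to every linear combination of the two sums, and these sums have bounded fourth moments.

The same truncation gives
$$\frac1{nt_n}\sum_{i:A_i=j}\int_0^{t_n}W_i^2\,dN_i=\pi_j^2\sigma_j^2+o_p(1).$$
Here the dropped part has mean $o(1)$, and the retained part has variance $O\{K_n^2/(nt_n)\}$. So $nt_n\hat s^2=\sum_j\sigma_j^2/\theta_j^2+o_p(1)$. The delta method completes the proof. ∎

The fourth moment bound shows that $nt_n(\tilde\theta_j-\theta_j)^2$ is uniformly integrable. Since $|\hat\beta-\beta|\lesssim\sum_j|\tilde\theta_j-\theta_j|$, we also obtain
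$$nt_nE(\hat\beta-\beta)^2=\sum_j\sigma_j^2/\theta_j^2+o(1).\tag{15}$$

## F Proofs for Cox censoring models

Write $R=r(U)$ with $U$ uniform on $(0,1)$. Put $s_n=(nt_n^*)^{-1/2}$, which equals $a_nu_n$ by (5).

**Lemma 3.** Let $0<\delta<1$. For small $u$ and $t\le(1-\delta)\tau(u)$, we have $e^{tR}\le3U^{\delta-1}$ on $\{U\ge u\}$. Also $J(u)\le4\tau(2u)$ for small $u$.

**Proof.** Let $\tau$ be monotone on $(0,u_0]$. If $u\le U\le u_0$, then
$$tR\le(1-\delta)\tau(U)r(U)=(1-\delta)\log(1/U).$$
If $U>u_0$, then $tR\le\tau(u)r(u_0)\le1$ for small $u$. This proves the first claim.

If $g>e^{-tr(2u)}$, then $g/(g+G^*)>1/2$ on $\{U\le2u\}$, so $F_t(g)>u$. Hence $g_u(t)\le\min\{2u,e^{-tr(2u)}\}$. Integration gives $J(u)\le2[1+\log\{1/(2u)\}]/r(2u)$, which proves the second claim. ∎

**Proof of Theorem 5.** (a) For $0<t\le t_n^*/2$, Lemma 3 gives
$$E\{1/(G^*+u_n)\}\le3EU^{-1/2}+1=7.$$
By Lemma 2, $B_t(s_n)\le\epsilon$ for $\epsilon=28(s_n+a_nb_n)$. Thus $\Gamma(\epsilon)\ge s_nt_n^*/2$ and $n\epsilon\Gamma(\epsilon)\ge14$. So $\epsilon_n\le28(s_n+a_nb_n)$.

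For $\epsilon=s_n/4$, Lemmas 2 and 3 give $n\epsilon\Gamma(\epsilon)\le ns_n^2\tau(u_n/2)/4\le1/4$. Therefore $\epsilon_n\ge\max(s_n/4,a_nb_n/2)$. Now apply Theorem 2.

(b) Take $\gamma\equiv1/n$. If $t>t_0/2$ and $R\ge2t_0^{-1}\log n$, then $G^-\le1/n$, and so
$$h_\gamma\ge\frac{a_n\gamma}{a_nG^-+\gamma}\ge\frac{a_n}{1+H}.$$
Multiply both marginal hazards $\lambda_j^o$ by $1+\delta$ on $(t_0/2,1]$. This preserves (1) and $\beta$. The changes $\phi_j$ in the densities vanish on $[0,t_0/2]$ and satisfy $|\phi_j|\lesssim\delta$.

Lemma 1 applies when $\delta$ is a small multiple of $a_n\min_lP_l(R\ge2t_0^{-1}\log n)$. The two functionals change by at least constant multiples of $\delta t_0$ and $\delta t_0^2$, respectively. ∎

**Proof of Theorem 6, upper bound.** Let $m(t)=E\hat m(t)$. The variables averaged in $\hat m(t)$ are nondecreasing and left-continuous in $t$, and tend to zero as $t\downarrow0$. So $\hat t$ is well defined. For $t\le\eta_n^2$ we have $g(t)\ge1/(a_n\sqrt n)\ge b_n$. In particular, these variables are at most $\sqrt n$ for large $n$.

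Fix $\delta\in(0,1)$, and put $u=\eta_n^3u_n$ and $t'=(1-\delta)\tau(u)$. By (7), $t'\sim(1-\delta)t_n^*=o(\eta_n^2)$. For large $n$ we have $g(t')\ge\eta_nu_n$ and $g(t')\ge2b_n$. Using Lemma 3 and $e^x\le1+xe^x$,
$$m(t')\le E(e^{t'R};U\ge u)+\frac{2u}{g(t')}\le1+3t'E(RU^{\delta-1})+2\eta_n^2=1+O(\eta_n^2).$$
The last expectation is finite because $r$ is slowly varying.

Apply the Chernoff bounds at $t'$, and also to the infimum of the averaged variable over $\{t\le\eta_n^2:m(t)>1+2\eta_n\}$. Outside an event of probability $O\{\exp(-c\eta_n^2n^{1/4})\}=o(1/n)$, this gives
$$t'\le\hat t\le\eta_n^2,\qquad m(\hat t)\le1+2\eta_n.\tag{16}$$

Take any sequence of laws in $\mathcal P$, and any sequence of tuning samples satisfying (16). We verify the conditions of Theorem 4, conditionally on the tuning sample.

- Condition (a) holds because $nt'\to\infty$, $b_n\to0$ and $EG^*(\eta_n^2|V)\to1$.
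- Condition (b) holds because $a_ng(\hat t)(n\hat t)^{1/2}=\eta_n$.
- For (c), note that $g(\hat t)\to0$. The variable $W(\hat t|V)$ is at least $1/\{1+g(\hat t)\}$ and has mean at most $1+2\eta_n$. So it tends to 1 in $L^1$.

Since $GW^2\le W(\hat t|V)$, we get $\sigma_j^2\le\theta_j/\pi_j+o(1)$. Also $\theta_j\to\lambda_j^o(0)$, because $a_n\to0$ and $\hat t\to0$. By (15), the conditional mean squared error is at most $\{\nu+o(1)\}/(nt')$. By Theorem 4, the conditional coverage tends to the nominal level.

The sequences were arbitrary, so both statements are uniform. The failure of (16) contributes $o(1/n)$ to the mean squared error. Finally, let $\delta\downarrow0$. ∎

**Proof of Theorem 6, lower bound.** Fix $K$, and let $u=K'u_n$, where the constant $K'$ is chosen below. Put $t_n=\tau(u)$. By slow variation, $t_n\sim t_n^*$. Choose a group $j^*$ with $P_{j^*}(U<u)\ge u$, and let $\nu_j=1/\{\pi_j\lambda_j^o(0)\}$.

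Define functions $\alpha_0,\alpha_1$ with $\alpha_1-\alpha_0\equiv1$ as follows. On $[0,t_n]$, set $\alpha_1=\nu_1/\nu$ and $\alpha_0=-\nu_0/\nu$. On $(t_n,1]$, set $\alpha_j=0$ for $j\ne j^*$. Let $f_{j,\delta}$ be the density with hazard $\lambda_j^oe^{\delta\alpha_j}$. This pair satisfies (1) with log hazard ratio $\beta^o+\delta$.

In group $j$, define the conditional density
$$f_\delta(t|v)=f^o(t|v)+\{f_{j,\delta}(t)-f_j^o(t)\}\chi(t,v),$$
$$\chi(t,v)=\begin{cases}I(U<u)/P_{j^*}(U<u),&t>t_n\text{ and }j=j^*,\\ f^o(t|v)/f_j^o(t),&\text{otherwise.}\end{cases}$$
Since $E_j\chi=1$, its marginal densities are $f_{j,\delta}$.

For $|\delta|\le Ks_n$, its hazard $\lambda_\delta$ differs from $\lambda^o$ by $\lesssim|\delta|/u\le Ka_n/K'$. Choose $K'$ so that the difference is at most $a_n/2$. With censoring curve $G^*$, this gives a smooth submodel of $\mathcal P$. Its Fisher information is
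$$\mathcal I(\delta)=E\int_0^1G^*f_\delta\,(\partial_\delta\log\lambda_\delta)^2dt,\qquad \partial_\delta\log\lambda_\delta=\frac{\partial_\delta f_\delta}{f_\delta}+\frac{\int_0^t\partial_\delta f_\delta}{S_\delta}.$$

On $[0,t_n]$ we have $\partial_\delta\log\lambda_\delta=\alpha_j+O(t_n)$, uniformly. This interval therefore contributes at most
$$\{1+o(1)\}\,t_n\sum_j\pi_j\lambda_j^o(0)\,\frac{\nu_j^2}{\nu^2}=\{1+o(1)\}\frac{t_n}{\nu}.$$

On $(t_n,1]$ we have $|\partial_\delta\log\lambda_\delta|\lesssim t_n+I(U<u)/u$. Since $e^{-t_nr(u)}=u$, this interval contributes
$$\lesssim t_n^2+\frac1u\int_{t_n}^\infty e^{-tr(u)}dt=t_n^2+\frac{t_n}{\log(1/u)}=o(t_n).$$

The van Trees inequality now gives $\liminf nt_n^*\mathcal R_n^2\ge(1/\nu+10/K^2)^{-1}$. Let $K\to\infty$. ∎

**Calculations for the normal case.** Let $\Psi(y)=-\log P(\log R>y)$. Conditioning on $\mu$ and using Mills' ratio gives $\Psi'(y)\sim y/\sigma^2$, and hence $\Psi(y)\sim y^2/(2\sigma^2)$. At $u=e^{-\Psi(y)}$ we have $\tau(u)=\Psi(y)e^{-y}$, which eventually decreases to zero. This verifies Assumption 5.

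The derivative of $\log r(u)$ with respect to $\log(1/u)$ is $1/\Psi'(y)=O[\{\log(1/u)\}^{-1/2}]$. So $r$ is slowly varying. Moreover,
$$\log r(u)=\sigma\sqrt{2\log(1/u)}+O(1),$$
and the last term is $\mu+o(1)$ when $\mu$ is constant.

With $x=\{2\log(1/u_n)\}^{1/2}$, equation (5) becomes $x^2+\sigma x=\ell_n+O(\log x)$. Hence $x=\sqrt{\ell_n}-\sigma/2+o(1)$ and $t_n^*\asymp\ell_ne^{-\sigma\sqrt{\ell_n}}$. For constant $\mu$,
$$t_n^*\sim\tfrac12\ell_n\exp(-\mu+\sigma^2/2-\sigma\sqrt{\ell_n}).$$
This proves (6) and (8). The derivative bound gives $\log\{r(u_n/\ell_n^3)/r(u_n)\}=O(\ell_n^{-1/2}\log\ell_n)$, so $\eta_n=1/\ell_n$ satisfies (7).

For the last claim of Section 4, take
$$u=u_ne^{-(16K+2)\sqrt{\ell_n}},\qquad t_n=\tau(u)/2,\qquad g_n=u_n/\ell_n.$$
The formula for $\log r$ gives $t_n\asymp t_n^*$. Conditions (a) and (b) of Theorem 4 hold, with $b_n\le g_n/2$ for large $n$. By Lemma 3,
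$$L^4W(t_n|V)\le3L^4U^{-1/2}+2L^4I(U<u)/g_n.$$
The first term is bounded in $L^{3/2}$, by Hölder's inequality. For the second, Hölder's inequality with exponent $\sqrt{\ell_n}$ gives, for large $n$,
$$E(L^4;U<u)\le u\,e^{(16K+1)\sqrt{\ell_n}}=o(g_n).$$
This proves condition (c). ∎
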